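\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\EXP}{\textup{EXPTIME}}
\allowdisplaybreaks

\begin{document}

\title{On alternating projections versus Dykstra's algorithm:
worst-case speed, coincidence, and intractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dykstra's algorithm finds the projection onto the intersection of two closed
convex sets in Hilbert space, whereas the cheaper method of alternating
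projections (MAP) finds only some common point.

We prove that, for every such pair of sets and every number of steps, the
worst-case relative distance to the intersection is no larger for MAP than for
Dykstra's algorithm. Moreover, a uniform rate $O(n^{-\alpha})$, $0<\alpha<1$,
for Dykstra's algorithm forces the rate $O(n^{-\alpha/(1-\alpha)})$ for MAP,
and this exponent is sharp. Next, we show that the two methods have identical
iterates for the minimum-energy control of the double integrator, as numerical
evidence had suggested. In contrast, for a cube and a general affine subspace,
it is \EXP-hard to decide whether they have the same limit. These results
address three questions of Bauschke, Burachik, Herman and Kaya.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Hilbert space,
\begin{equation}
\boxed{\text{$A,B\subseteq X$ are closed and convex, \quad
$C:=A\cap B\neq\varnothing$, \quad and $z\in X$.}}
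\end{equation}
Two classical methods approach $C$ using only the projectors $P_A$ and $P_B$.
\emph{Dykstra's algorithm} starts from $b_0:=z$, $p_0:=q_0:=0$ and computes,
for $n\geq1$,
\begin{subequations}\label{e:dyk}
\begin{align}
a_n&=P_A(b_{n-1}+p_{n-1}), & p_n&=b_{n-1}+p_{n-1}-a_n,\\
b_n&=P_B(a_n+q_{n-1}), & q_n&=a_n+q_{n-1}-b_n.
\end{align}
\end{subequations}
The \emph{method of alternating projections (MAP)} drops the corrections:
\begin{equation}
c_0:=z,\qquad c_{2n-1}=P_Ac_{2n-2},\qquad c_{2n}=P_Bc_{2n-1}.
\end{equation}

\begin{fact}{\rm\bf(Boyle--Dykstra)} (See \cite{BD}.)
We have $a_n\to P_Cz$ and $b_n\to P_Cz$ in norm.
\end{fact}

\begin{fact}{\rm\bf(Bregman)} (See \cite{Breg}.)\label{f:Breg}
The sequence $(c_n)$ has a weak limit $c_\infty\in C$.
\end{fact}

In general $c_\infty\neq P_Cz$. Bauschke, Burachik, Herman and Kaya
\cite{BBHK} compared the two methods for a line and a square. There MAP finds
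the projection, while Dykstra's algorithm may first stall for a time that grows
linearly with the distance of the starting point. They ended with three
questions. When the limits agree, is MAP always at least as fast? Does the
agreement persist in higher dimensions, as the numerical work \cite{BBK} on the
double integrator suggests? And in which other cases does MAP find $P_Cz$?

\emph{We contribute the following.
(1) In the worst case over starting points, MAP is at least as fast as
Dykstra's algorithm for every pair $A,B$, whether or not the limits agree
(Theorem~\ref{t:exact}), and it improves on every uniform polynomial rate of
Dykstra's algorithm (Theorem~\ref{t:transfer} and Corollary~\ref{c:rates}).
(2) The two methods coincide for the double integrator
(Theorem~\ref{t:moments}).
(3) No polynomial-time criterion tells when MAP finds the projection, even for
a cube and an affine subspace (Theorem~\ref{t:hard}); this requires no unproved
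complexity assumption.}

Much is known about each method separately. For subspaces, Kayalar and Weinert
\cite{KW} found the exact worst-case error of MAP; Theorem~\ref{t:exact}
extends their formula to convex sets. Error bounds yield rates for MAP
\cite{BB93,BLY}, and Luke, Teboulle and Thao \cite{LTT} proved a converse for
linear convergence. For rates of Dykstra's algorithm on special classes of
sets, see \cite{DH,WP}. Closest to (1) are Pinto's observation \cite{Pinto}
that a uniform rate for Dykstra's algorithm entails a modulus of regularity,
and the numerical comparison of Taylor, Hendrickx and Glineur \cite{THG}, in
which the worst case is also taken over the sets.

Concerning (3), PSPACE-hardness of prediction is known for the simplex method
\cite{FS} and for online gradient descent \cite{CRW}. Our proof borrows two
ideas from neural networks: the tape encoding of Siegelmann and Sontag
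\cite{SS}, and the use of a clock to drive a symmetric network \cite{SOA,SO}.

Section~\ref{s:speed} compares speeds, and Section~\ref{s:moments} treats the
double integrator. The tools for (3) are built in Section~\ref{s:aux} and
applied in Section~\ref{s:main}. Section~\ref{s:conc} lists open problems.

We write $d_S$ for the distance to a set $S$, $x^{(i)}$ for the coordinates of
a vector $x$, and $x_+$ for its positive part. The all-ones vector is
$\mathbf 1$, and $\preceq$ is the semidefinite order.

\section{Worst-case speed of MAP and Dykstra's algorithm}\label{s:speed}

In this section $C\neq X$. We merge the main sequences of Dykstra's algorithm
by setting $\tilde c_{2n-1}:=a_n$ and $\tilde c_{2n}:=b_n$, and we measure
progress by $d_C$. This can only favour Dykstra's algorithm, whose error is at
least $d_C(\tilde c_n)$. For MAP, Fej\'er monotonicity gives
$\|c_n-c_\infty\|\leq2d_C(c_n)$. We shall use the standard estimate
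\begin{equation}\label{e:fejer}
d_C^2(P_Sx)\leq d_C^2(x)-d_S^2(x)\qquad(S\in\{A,B\},\ x\in X).
\end{equation}

\subsection*{An exact comparison}

Set $s:=1$ if $A=B$, and otherwise
\[
s:=\inf_{x\in(A\cup B)\smallsetminus C}\frac{\max\{d_A(x),d_B(x)\}}{d_C(x)}.
\]
Let $\gamma:=\sqrt{1-s^2}$. For subspaces, $\gamma$ is the cosine of the
Friedrichs angle.

\begin{theorem}{\rm\bf(MAP is never slower in the worst case)}\label{t:exact}
For every $n\geq2$,
\begin{equation}\label{e:exact}
\sup_{z\notin C}\frac{d_C(c_n)}{d_C(z)}=\gamma^{n-1}
\leq\sup_{z\notin C}\frac{d_C(\tilde c_n)}{d_C(z)}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{e:fejer}, $d_C(c_1)\leq d_C(z)$ and
$d_C(c_{k+1})\leq\gamma d_C(c_k)$ for $k\geq1$. This gives the classical upper
bound $\gamma^{n-1}$ for MAP. It remains to bound both suprema from below when
$\gamma>0$. We find starting points from which both methods behave almost as if
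$A$ and $B$ were lines.

Assume first that the infimum defining $s$ is approached within $A$. For
$0<\eta<1$, pick $a\in A\smallsetminus C$ with
$d_B^2(a)\leq(s^2+\eta^2)d_C^2(a)$. After a translation and a dilation, which
leave all ratios unchanged, $P_Ca=0$ and $\|a\|=1$. Put
\[
b:=P_Ba,\qquad v:=a-b,\qquad u:=b-\gamma^2a=s^2a-v.
\]
Let $y\in A$ and $a':=a+\eta(y-a)\in A$. By the convexity of $d_C^2$ and the
definition of $s$,
\begin{align*}
s^2\big(1+2\eta\scal{a}{y-a}\big)&\leq s^2d_C^2(a')\leq\|a'-b\|^2\\
&\leq s^2+\eta^2+2\eta\scal{v}{y-a}+\eta^2\|y-a\|^2.
\end{align*}
Hence $\scal{u}{y-a}\leq\frac\eta2(1+\|y-a\|^2)$, and $y=0$ gives
$-\scal ua\leq\eta$. On the other hand,
$-\scal ua=(\|v\|^2-s^2)+\scal vb$, and both terms are nonnegative. Thus
\[
0\leq\scal vb\leq-\scal ua\leq\eta.
\]
As $\eta\to0$, expanding $\|b+v\|^2=1$ gives $\|b\|\to\gamma$, and expanding
$\|\gamma^2a+u\|^2=\|b\|^2$ gives $\|u\|\to\gamma s$. Moreover, for
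$t\in[0,1]$,
\[
\scal{u}{y-ta}\leq\tfrac\eta2(1+\|y-a\|^2)\quad(y\in A),\qquad
\scal{v}{y-tb}\leq\eta\quad(y\in B).
\]
If $S$ is closed and convex, $x\in S$ and $y=P_S(x+w)$, then
$\|y-x\|^2\leq\scal{w}{y-x}$; in particular, $\|y-x\|\leq\|w\|$. Therefore, for
fixed $t\in[0,1]$ and $\lambda\geq0$,
\begin{equation}\label{e:approx}
P_A(ta+\lambda u)=ta+o(1),\qquad P_B(tb+\lambda v)=tb+o(1).
\end{equation}
Likewise $P_C(tb)=P_C(t\gamma^2a+tu)=o(1)$, because $0\in C\subseteq A$ and
$\scal a\cdot\leq0$ on $C$. Hence $d_C(tb)=t\gamma+o(1)$, while $d_C(ta)=t$.

Now start both methods at $z=a$. We have $ta=tb+tv$ and $tb=\gamma^2ta+tu$, and
projectors are nonexpansive. Induction with \eqref{e:approx} thus shows, for
each fixed $k\geq0$, that
\[
c_{2k+1},\ \tilde c_{2k+1}=\gamma^{2k}a+o(1),\qquad
c_{2k+2},\ \tilde c_{2k+2}=\gamma^{2k}b+o(1),
\]
with $p_{k+1}=\sum_{j<k}\gamma^{2j}u+o(1)$ and
$q_{k+1}=\sum_{j\leq k}\gamma^{2j}v+o(1)$. So $d_C(c_n)$ and $d_C(\tilde c_n)$
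both tend to $\gamma^{n-1}$ as $\eta\to0$.

Finally, assume that the infimum is approached within $B$. With the roles of
the sets exchanged, the estimates above give points $b\in A$ with
$d_B(b)/d_C(b)\leq\|u\|/d_C(b)\to s$. We are then back in the first case.
\end{proof}

\begin{corollary}{\rm\bf(equal limits)}
If $c_\infty=P_Cz$ for every $z\in X$, then
\[
\sup_{z\notin C}\frac{\|c_n-P_Cz\|}{\|z-P_Cz\|}\leq
\sup_{z\notin C}\frac{\|\tilde c_n-P_Cz\|}{\|z-P_Cz\|}\qquad(n\geq2).
\]
\end{corollary}
\begin{proof}
Restarting MAP at $c_n$ does not change its limit, so $P_Cc_n=P_Cz$. Now use
Theorem~\ref{t:exact}.
\end{proof}

\subsection*{The price of stalling}

When $s=0$, for instance at a tangency, \eqref{e:exact} does not separate the
methods. The next estimate does. It says that Dykstra's iterates linger near
$z$ as long as an almost feasible point does.

\begin{lemma}\label{l:lag}
For every $a\in A$ and $n\geq1$,
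\begin{equation}
\frac1n\sum_{k=1}^n\|z-a_k\|^2\leq\|z-a\|^2+n\,d_B^2(a).
\end{equation}
\end{lemma}
\begin{proof}
We use the known interpretation of \eqref{e:dyk} as an ascent method (see
\cite{GM,CP}) for the dual function
\[
\Phi(q):=\inf_{x\in A,\ y\in B}\big(\|z-x\|^2+2\scal{q}{x-y}\big).
\]
By induction, $z=b_k+p_k+q_k$, and so $a_k=P_A(z-q_{k-1})$. Put
$g_k:=a_k-b_k=q_k-q_{k-1}$. For $x\in A$ and $y\in B$,
\begin{align*}
\|z-x\|^2+2\scal{q_{k-1}}{x}&\geq\|z-a_k\|^2+2\scal{q_{k-1}}{a_k}+\|x-a_k\|^2,\\
2\scal{g_k}{x}&\geq2\scal{g_k}{a_k}-\|x-a_k\|^2-\|g_k\|^2,\\
-2\scal{q_k}{y}&\geq-2\scal{q_k}{b_k},
\end{align*}
the last because $q_k$ is normal to $B$ at $b_k$. Adding these yields
\begin{equation}\label{e:ascent}
\Phi(q_k)\geq\|z-a_k\|^2+\|q_k\|^2-\|q_{k-1}\|^2.
\end{equation}
The right side equals $\|z-a_k\|^2+2\scal{q_{k-1}}{g_k}+\|g_k\|^2$, which is at
least $\Phi(q_{k-1})$. Hence $\Phi(q_k)$ is nondecreasing, and summing
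\eqref{e:ascent} gives
\[
\sum_{k=1}^n\|z-a_k\|^2+\|q_n\|^2\leq n\Phi(q_n)
\leq n\|z-a\|^2+2n\|q_n\|d_B(a).
\]
The last term is at most $\|q_n\|^2+n^2d_B^2(a)$.
\end{proof}

\begin{theorem}{\rm\bf(transfer of guarantees)}\label{t:transfer}
Let $n\geq1$ and $0<\varepsilon\leq R/2$. Suppose that Dykstra's algorithm
satisfies
\[
\frac1n\sum_{k=1}^nd_C(a_k)\leq\varepsilon\qquad\text{whenever } d_C(z)=R.
\]
Set $t:=R/(2\varepsilon)$ and $\mu:=(t-3/4)/n$. Then:
\begin{enumerate}
\item $d_B^2(a)\geq\mu\,d_C^2(a)$ for all $a\in A$ with
$d_C(a)\geq2\varepsilon$.
\item For every $z$ with $d_C(z)\leq R$, MAP satisfies
\[
d_C(c_{2k+1})\leq2\varepsilon\qquad\text{for all }\ k\geq\frac{\ln t}{t-3/4}\,n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $c:=P_Ca$ and $w:=(a-c)/d_C(a)$. Start Dykstra's algorithm at
$z:=c+Rw$. Then $d_C(z)=R$, and so $\|z-a_k\|\geq R-d_C(a_k)$. The point
$a':=c+2\varepsilon w$ lies in $A$, and
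$d_B(a')\leq2\varepsilon\,d_B(a)/d_C(a)$ by convexity. Jensen's inequality and
Lemma~\ref{l:lag}, applied to $a'$, give
\[
(R-\varepsilon)^2\leq(R-2\varepsilon)^2+4n\varepsilon^2\,d_B^2(a)/d_C^2(a),
\]
which is (i).

(ii): Put $\delta_j:=d_C(c_{2j+1})$ and assume that $\delta_k>2\varepsilon$.
For $j<k$, \eqref{e:fejer} gives
$\delta_{j+1}^2\leq\delta_j^2-d_B^2(c_{2j+1})-d_A^2(c_{2j+2})$. Also,
$d_A(c_{2j+2})=\|c_{2j+3}-c_{2j+2}\|\geq d_B(c_{2j+3})$. By (i),
\[
\delta_{j+1}^2\leq\frac{1-\mu}{1+\mu}\,\delta_j^2\leq e^{-2\mu}\delta_j^2.
\]
Hence $\delta_k\leq Re^{-\mu k}\leq R/t=2\varepsilon$, a contradiction.
\end{proof}

The fraction in (ii) is less than $1$, so $n$ cycles of MAP always suffice. As
$\varepsilon/R\to0$, the fraction is of order
$(\varepsilon/R)\ln(R/\varepsilon)$. The factor $R/\varepsilon$ arises from
moving the starting point far out along a normal ray, much as the long stalls
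in \cite{BBHK} do.

\begin{corollary}{\rm\bf(MAP improves polynomial rates)}\label{c:rates}
Let $K,R,\alpha>0$, and suppose that $d_C(a_n)\leq Kn^{-\alpha}$ for all
$n\geq1$ whenever $d_C(z)=R$. Then the following hold, uniformly for
$d_C(z)\leq R$:
\begin{enumerate}
\item If $\alpha<1$, then $\|c_n-c_\infty\|=O(n^{-\alpha/(1-\alpha)})$.
\item If $\alpha=1$, then $\|c_n-c_\infty\|=O(n^{-r})$ for every $r>0$.
\item If $\alpha>1$, then MAP converges linearly.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Put $\beta:=1/\alpha-1$, and let $a\in A$ with $0<d_C(a)\leq R$. Apply
Theorem~\ref{t:transfer}(i) with $\varepsilon:=d_C(a)/2$ and
$n:=\lceil(K/((1-\alpha)\varepsilon))^{1/\alpha}\rceil$. Since
$\mu\geq R/(8n\varepsilon)$, we obtain $d_B^2(a)\geq\kappa\,d_C(a)^{2+\beta}$,
where $\kappa>0$ depends only on $K,R,\alpha$. The rest is standard (compare
\cite{BLY}). By \eqref{e:fejer}, $\delta_k:=d_C(c_{2k+1})$ satisfies
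$\delta_{k+1}^2\leq\delta_k^2(1-\kappa\delta_k^\beta)$. Hence
$\delta_{k+1}^{-\beta}\geq\delta_k^{-\beta}+\kappa\beta/2$ as long as
$\delta_{k+1}>0$, and so $\delta_k\leq(\kappa\beta k/2)^{-1/\beta}$.

(ii): Use (i) for every $\alpha<1$.

(iii): Let $S:=K\sum_{k\geq1}k^{-\alpha}$. Apply Theorem~\ref{t:transfer}(i)
with $\varepsilon:=S/n$ and let $n\to\infty$. This gives
$d_B^2\geq\frac{R}{2S}d_C^2$ on $A$, and \eqref{e:fejer} finishes the proof.
\end{proof}

\begin{remark}
To control the MAP orbit of a point $z_0$ with $d_C(z_0)\leq R$, these proofs
only start Dykstra's algorithm within distance $2R$ of $P_Cz_0$. Hence rates
that are uniform on bounded sets transfer in the same way.
\end{remark}

\begin{example}{\rm\bf(the exponent is sharp)}
Let $0<\alpha<1$, and define $r>1$ by $\alpha=1/(2r-1)$. In $\RR^2$, let
$A=\RR\times\{0\}$ and let $B$ be the epigraph of $|\cdot|^r$. Then the
hypothesis of Corollary~\ref{c:rates} holds, and the error of MAP has exact
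order $n^{-\alpha/(1-\alpha)}$ when $z^{(1)}\neq0$.
\end{example}
\begin{proof}
Here $C=\{0\}$. By symmetry, assume that $\zeta:=z^{(1)}>0$. By induction,
$a_n+q_{n-1}=(\zeta,-\sum_{k<n}t_k^r)$, $b_n=(t_n,t_n^r)$ and
$a_{n+1}=(t_n,0)$, where $t_n>0$ solves
$t_n+rt_n^{r-1}\sum_{k\leq n}t_k^r=\zeta$. So $(t_n)$ decreases, and
$rn\,t_n^{2r-1}\leq\zeta$. For MAP, $c_{2n+1}=(\tau_n,0)$ with
$\tau_{n-1}=\tau_n+r\tau_n^{2r-1}$. This gives
$\tau_n^{2-2r}-\tau_{n-1}^{2-2r}\to r(2r-2)$, and $1/(2r-2)=\alpha/(1-\alpha)$.
\end{proof}

\section{Coincidence for the double integrator}\label{s:moments}

In this section $X=L^2(\Omega)$ for a probability space $\Omega$, the function
$\phi\in X$ is nonconstant, $z=0$, and
\begin{equation}\label{e:moments}
\boxed{A=\Big\{x\ \Big|\ \int x=m_0,\ \int\phi x=m_1\Big\},\qquad
B=\{x\mid|x|\leq1\text{ a.e.}\}.}
\end{equation}
Replacing $\phi$ by an affine function of itself, we assume that its law $\nu$
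has mean $0$ and variance $1$. We identify a Lipschitz function
$f\colon\RR\to\RR$ with $f\circ\phi\in X$. The projector onto
$\operatorname{span}\{1,\phi\}$ is then given by
\[
(\Pi f)(\alpha)=\int(1+\alpha t)f(t)\,d\nu(t).
\]
Moreover, $P_Af=f-\Pi f+\ell_0$, where $\ell_0:=P_A0$ is affine, and
$P_Bf=\clip f:=\max\{-1,\min\{f,1\}\}$. These formulas define all iterates as
Lipschitz functions on the whole line.

\begin{lemma}\label{l:kernel}
Let $\alpha\in\RR$ and $f(t)=f(\alpha)+|t-\alpha|h(t)$, where $h\geq0$ is
bounded, nondecreasing for $t<\alpha$ and nonincreasing for $t>\alpha$. Then
$(\Pi f)(\alpha)\geq f(\alpha)$.
\end{lemma}
\begin{proof}
Put $w(t):=(1+\alpha t)|t-\alpha|$, so that
$(\Pi f)(\alpha)-f(\alpha)=\int wh\,d\nu$. The case $\alpha=0$ is clear, and by
reflection we may assume that $\alpha<0$. Then $w\geq0$ to the left of
$\tau:=-1/\alpha>\alpha$, and $w\leq0$ to its right. Since
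$\int(1+\alpha t)(t-\alpha)\,d\nu(t)=0$,
\[
\int_{t>\alpha}wh\,d\nu\geq h(\tau)\int_{t>\alpha}w\,d\nu
=h(\tau)\int_{t<\alpha}w\,d\nu\geq0.
\]
For $t<\alpha$, the integrand $wh$ is nonnegative.
\end{proof}

\begin{theorem}{\rm\bf(two moments and a box)}\label{t:moments}
In the setting \eqref{e:moments}, we have $c_{2n-1}=a_n$ and $c_{2n}=b_n$ for
all $n\geq1$. In particular, MAP converges in norm to the element of $C$ of
least norm.
\end{theorem}
\begin{proof}
Since $A$ is affine, $a_{n+1}=P_Ab_n$. So we must show that $b_n=P_Ba_n$. If
$\ell_0$ is constant, then $\ell_0=m_0\in C$ and both methods stop there.
Otherwise, after replacing $\phi$ by $-\phi$ if necessary, $\ell_0$ has
positive slope. Put $L_0:=0$, $L_n:=a_n+q_{n-1}$ and
$\ell_n:=a_{n+1}-b_n=\ell_0-\Pi b_n$. Then
\[
b_n=\clip L_n,\qquad L_{n+1}=L_n+\ell_n,
\]
and all $\ell_n$ and $L_n$ are affine. We claim that
\begin{equation}\label{e:inv}
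\text{$\ell_n$ is nondecreasing,\quad $\ell_n\leq0$ on $\{L_n<-1\}$,\quad
$\ell_n\geq0$ on $\{L_n>1\}$.}
\end{equation}
This suffices, because \eqref{e:inv} implies
$b_{n+1}=\clip(L_n+\ell_n)=\clip(b_n+\ell_n)=P_Ba_{n+1}$.

The claim is clear for $n=0$. Assume it for all indices below some $n\geq1$.
Then $L_n$ has positive slope, $a_n=b_{n-1}+\ell_{n-1}$ is nondecreasing, and
$b_n=\clip a_n$. With $f:=b_n-b_{n-1}$,
\[
\ell_n=\ell_{n-1}-\Pi f=\Pi(a_n-\clip a_n).
\]
The function $g:=a_n-\clip a_n$ is nondecreasing, so the slope
$\int t(g(t)-g(0))\,d\nu(t)$ of $\ell_n$ is nonnegative.

Let $L_n(\alpha)=-1$. By \eqref{e:inv} for $n-1$, we have $L_{n-1}(t)\leq1$ for
$t\leq\alpha$, and $L_{n-1}(t)\geq-1$ for $t\geq\alpha$. In particular,
$b_{n-1}(\alpha)=L_{n-1}(\alpha)$ and $f(\alpha)=\ell_{n-1}(\alpha)\leq0$. To
the left of $\alpha$ we have $b_n=-1$. To the right we have $b_n>-1$, and hence
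$b_n=\min\{a_n,1\}$. Therefore
\[
f(t)-f(\alpha)=
\begin{cases}
\min\{L_{n-1}(\alpha)-L_{n-1}(t),\ L_{n-1}(\alpha)+1\},&t<\alpha,\\
\min\{\ell_{n-1}(t)-\ell_{n-1}(\alpha),\ 1-b_{n-1}(t)-f(\alpha)\},&t>\alpha.
\end{cases}
\]
In each minimum, the first entry is a nonnegative constant times $|t-\alpha|$.
The second is nonnegative and does not increase with $|t-\alpha|$. So
Lemma~\ref{l:kernel} applies, and
$\ell_n(\alpha)=f(\alpha)-(\Pi f)(\alpha)\leq0$. Thus $\ell_n\leq0$ on
$\{L_n<-1\}$. The last part of \eqref{e:inv} follows by reflecting $\nu$ and
replacing every function $g(t)$ by $-g(-t)$.
\end{proof}

\begin{example}{\rm\bf(double integrator)}
In \cite{BBK}, one minimizes $\int_0^1u^2$ subject to $\ddot y=u$, a bound on
$|u|$, and prescribed values of $y$ and $\dot y$ at $0$ and $1$. The boundary
conditions fix $\int_0^1u(t)\,dt$ and $\int_0^1tu(t)\,dt$. After scaling, this
is \eqref{e:moments} with $\phi(t)=t$. Hence, for all feasible data, MAP
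started at $0$ reproduces Dykstra's iterates and converges to the optimal
control.
\end{example}

\section{Cube and affine subspace: set up and auxiliary results}\label{s:aux}

We now consider
\begin{equation}\label{e:cube}
\boxed{X=\RR^d,\qquad A\text{ an affine subspace},\qquad B=[-1,1]^d,}
\end{equation}
with $A$ and $z$ given by rational numbers in binary. Our aim is to make MAP
carry out an exponentially long computation exactly.

A rational positive semidefinite matrix can be written in polynomial time as
$\sum uu^\top$ with rational vectors $u$. Indeed, symmetric Gaussian
elimination gives such a sum with positive rational weights. Each weight
$i/j=ij/j^2$ is a sum of rational squares, by the binary expansion of $ij$.

A \emph{hinge map} is a map of the form
\[
T\xi=\xi-\sum_{g\in\mathcal G}\scal g\xi_+\,g,\qquad\text{where}\quad
\sum_{g\in\mathcal G}gg^\top\preceq I
\]
and $\mathcal G$ is a finite list of rational vectors, the \emph{rows}. Put
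$K_T:=\{\xi\mid\scal g\xi\leq0\text{ for all }g\in\mathcal G\}$. The map $T$ is
positively homogeneous. Also $\|T\xi\|\leq\|\xi\|$, since $T\xi$ is the image
of $\xi$ under a symmetric matrix between $0$ and $I$.

Let $G$ be the matrix with rows $g^\top$, and compute a rational $G'$ with
$G'^\top G'=I-G^\top G$. Then $W\xi:=(G\xi,G'\xi)$ is an isometry into some
$\RR^d$. Let $e:=(\mathbf1,0)$, with the same block structure.

\begin{lemma}{\rm\bf(MAP iterates hinge maps)}\label{l:real}
Let $\|\xi\|\leq1$, $A:=e+\operatorname{ran}W$ and $z:=e+W\xi$. Then
$c_{2n+1}=e+WT^n\xi$ for $n\geq0$. Moreover, $e\in C\subseteq e+WK_T$ and
$P_Cz=e+WP_{K_T}\xi$.
\end{lemma}
\begin{proof}
If $\|\zeta\|\leq1$, then all entries of $W\zeta$ lie in $[-1,1]$. Hence
$P_B(e+W\zeta)=e+W\zeta-((G\zeta)_+,0)$. Applying $P_A=e+WW^\top(\cdot-e)$
gives $e+WT\zeta$. Finally, $C$ lies in $e+WK_T$ and contains $e+W\zeta$
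whenever $\zeta\in K_T$ and $\|\zeta\|\leq1$. This applies to
$\zeta=P_{K_T}\xi$.
\end{proof}

The next lemma is the key step: a single hinge map can follow a periodic
schedule, without error, for exponentially many iterations.

\begin{lemma}{\rm\bf(internal clock)}\label{l:clock}
Let $m\geq2$, let $H_0,\dots,H_4$ be rational positive semidefinite matrices on
$Y=\RR^k$, and let $\mathcal G_0$ be a list of rational vectors with
$\sum_iH_i+\sum_{g\in\mathcal G_0}gg^\top\preceq I$. In time polynomial in $m$
and the size of these data, one can compute a rational $y_0\in\RR^{m+1}$ and a
hinge map $T$ on $Y\times\RR^{m+1}$, whose rows include $(g,0)$ for
$g\in\mathcal G_0$, with the following properties. If $\|x_0\|\leq1$ and
$(x_n,y_n):=T^n(x_0,y_0)$, then:
\begin{enumerate}
\item For $0\leq n<2^m-1$,
\begin{equation}\label{e:sched}
x_{n+1}=x_n-\sum_{i\in\{0,\dots,4\}\smallsetminus\{n\bmod4\}}H_ix_n
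-\sum_{g\in\mathcal G_0}\scal g{x_n}_+\,g.
\end{equation}
\item For every $n\geq0$, $x_n=0$ implies $x_{n+1}=0$.
\item $K_T=\{(x,0)\mid H_ix=0\text{ for all }i,\ \scal gx\leq0
\text{ for all }g\in\mathcal G_0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: counters.}
Let $M:=2^m$. For $0\leq n<M$ and $1\leq j\leq m$, let $k_j(n):=n\bmod2^j$, and
let $k_{m+1}:=0$. A \emph{test} is a function
$\tau=\tau_0+\sum_{i=1}^m\tau_ik_i$ with integer coefficients and
$\sum_{i\geq1}|\tau_i|\leq4$. It \emph{holds} at time $n$ if $\tau(n)\geq1$.

For $1\leq j<m$, the tests of \emph{level} $j$ are the three that express
\[
k_{j+1}\geq2^j-1,\qquad k_{j+1}\leq2^j-1,\qquad k_{j+1}\geq2^{j+1}-1.
\]
Levels $m$ and $m+1$ have no tests. Let $N_j(n)$ count the tests of level $j$
that hold at time $n$. For $j<m$, this count is $2$ if $k_j(n)=2^j-1$, and $1$
otherwise. Hence, for $n<M-1$,
\begin{equation}\label{e:incr}
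\Delta_j(n):=k_j(n+1)-k_j(n)=\alpha_j-2^jN_j(n),
\end{equation}
where $\alpha_j:=1+2^j$ for $j<m$, $\alpha_m:=1$ and $\alpha_{m+1}:=0$.

Level $0$ has five tests $\tau^0,\dots,\tau^4$. For $i\leq3$, $\tau^i$ is twice
the Hamming distance between the two binary digits of $i$ and the last two
digits $(k_2-k_1)/2$ and $k_1$ of $n$. We set $\tau^4:=1$. Thus $\tau^i$ holds
if and only if $i\neq n\bmod4$.

\emph{Step 2: the intended clock orbit.}
Put $\delta:=1/(64M^2)$, $\kappa:=1-2\delta M$ and
$\pi_j(n):=\prod_{l<n}(1+\delta\Delta_j(l))$. Let $n<M$. Then
$\kappa^n\geq1/2$ and $\sum_{l<n}|\Delta_j(l)|\leq2M$. Expanding the product,
we get
\begin{equation}\label{e:pi}
|\pi_j(n)-1-\delta k_j(n)|\leq(2\delta M)^2=\delta/16.
\end{equation}
In particular, $0<\pi_j(n)\leq2$. For an integer $\Lambda\geq1$ to be chosen,
let $\bar y_n\in\RR^{m+1}$ have coordinates $\kappa^n\Lambda^j\pi_j(n)$, and
let $y_0:=\bar y_0$. For a test $\tau$ of level $j$, define the vector
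$\sigma_\tau$ by
\[
\scal{\sigma_\tau}{(x,y)}=8\Lambda^j\Big((\tau_0-\tfrac12)\hat y_{m+1}
+\frac1\delta\sum_{i=1}^m\tau_i(\hat y_i-\hat y_{m+1})\Big),
\qquad\hat y_i:=\Lambda^{-i}y^{(i)}.
\]
Only coordinates $y^{(i)}$ with $i>j$ occur, so
$\|\sigma_\tau\|\leq2^{O(m)}/\Lambda$. At $y=\bar y_n$, \eqref{e:pi} shows that
the bracket is $\kappa^n$ times a number within $1/4$ of $\tau(n)-1/2$. Hence
\begin{equation}\label{e:signal}
\scal{\sigma_\tau}{(x,\bar y_n)}
\begin{cases}
\geq2\kappa^n\Lambda^j&\text{if $\tau$ holds at time $n$},\\
\leq-2\kappa^n\Lambda^j&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Step 3: switches.}
Consider the four rows $\sigma+u$, $\sigma-u$, $-\sigma$, $-\sigma$. They
contribute $4\sigma\sigma^\top+2uu^\top$ to $\sum gg^\top$. To
$\sum\scal g\xi_+g$ they contribute
\begin{equation}\label{e:switch}
\begin{cases}
2\sigma\sigma^\top\xi+2uu^\top\xi&\text{if }\scal\sigma\xi\geq|\scal u\xi|,\\
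2\sigma\sigma^\top\xi&\text{if }\scal\sigma\xi\leq-|\scal u\xi|.
\end{cases}
\end{equation}
The side effect $2\sigma\sigma^\top\xi$ is the same in both cases, so it can be
cancelled exactly.

Attach $H_i$ to the test $\tau^i$. To each test of level $j\geq1$, attach the
diagonal matrix whose only nonzero entry is $\kappa\delta2^j$, at the
coordinate $y^{(j)}$. Write the matrix attached to $\tau$ as $2\sum uu^\top$.
Each $u$ lies in the range of that matrix and has norm at most $1$. For each
$u$, introduce the four rows above with $\sigma=\sigma_\tau$.

Let $\Sigma$ be the sum of the matrices $2\sigma\sigma^\top$ over all these
quadruples; it acts only on $y$. Choose $\Lambda$, with polynomially many
digits, so that $\|\Sigma\|\leq\delta M/2$. The diagonal matrix $D$ with
entries $1-\kappa-\kappa\delta\alpha_j$ satisfies
$\delta MI\preceq D\preceq2\delta MI$. So $D-\Sigma$ is positive definite on
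$\RR^{m+1}$. Write $D-\Sigma=\sum rr^\top$ and add the rows $\pm(0,r)$; they
contribute $(0,(D-\Sigma)y)$ to $\sum\scal g\xi_+g$. Finally, add the rows
$(g,0)$ for $g\in\mathcal G_0$.

\emph{Step 4: verification.}
The total $\sum gg^\top$ is block diagonal. Its block on $Y$ is at most $I$ by
hypothesis. Its other block is at most $2(D-\Sigma)+2\Sigma+3\delta MI\preceq I$.
So the rows define a hinge map $T$.

(i): Suppose that $n<M-1$, $y_n=\bar y_n$ and $\|x_n\|\leq1$. Every $u$ of level
$j\geq0$ satisfies $|\scal u{(x_n,y_n)}|\leq2\kappa^n\Lambda^j$. By
\eqref{e:signal} and \eqref{e:switch}, an attached matrix therefore acts exactly
when its test holds. This gives \eqref{e:sched}. It also gives
$\|x_{n+1}\|\leq1$, since \eqref{e:sched} applies a symmetric matrix between
$0$ and $I$ to $x_n$. In the clock, $\Sigma$ cancels, and \eqref{e:incr} yields
\[
y_{n+1}^{(j)}=\big(1-D_{jj}-\kappa\delta2^jN_j(n)\big)y_n^{(j)}
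=\kappa\big(1+\delta\Delta_j(n)\big)y_n^{(j)}.
\]
So $y_{n+1}=\bar y_{n+1}$, and (i) follows by induction.

(ii): At any point $(0,y)$, the rows $\sigma\pm u$ of level $0$ make opposite
contributions to the $Y$-component. No other row contributes to it.

(iii): The rows $\pm(0,r)$ force $y=0$. The rows $\sigma\pm u$ of level $0$
then say precisely that $H_ix=0$ for all $i$.
\end{proof}

The last ingredient is a variant of the construction in \cite{SS}.

\begin{lemma}\label{l:TM}
Fix a deterministic one-tape Turing machine over $\{0,1\}$, with blank $0$.
There is a rational square matrix $F$ with the following property. From a
nonhalting initial configuration one can compute, in polynomial time, a
rational vector $v_0$. If $v_{t+1}:=(Fv_t)_+$ and the machine halts after $J/4$
steps, then $v_t^{(1)}=0$ for $t<J$. Moreover, $v_J^{(1)}=1$ if the machine
accepts, and $v_J=0$ if it rejects.
\end{lemma}
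\begin{proof}
Encode a half tape $\beta_1\beta_2\cdots$ by $\sum_i2\beta_i3^{-i}\in[0,1]$. A
configuration is a vector $(\theta,l,r)$. Here $\theta$ is the indicator of the
nonhalting state, $l$ encodes the cells left of the head, and $r$ encodes the
remaining cells, both read away from the head. The sum $o$ of the entries of
$\theta$ equals $1$. The first digit of $\rho\in\{l,r\}$ is
$\beta(\rho):=(3\rho-o)_+-(3\rho-2o)_+$. Removing it gives
$3\rho-2\beta(\rho)$, and prefixing a digit $\beta$ gives $(\rho+2\beta)/3$.

We use four layers, each the positive part of a linear function of the
preceding one. Layer $0$ is $(\theta,l,r)$, together with an acceptance
coordinate. Layer $1$ copies $(\theta,l,r)$ and adds the four terms that define
$\beta(l)$ and $\beta(r)$. Layer $2$ copies layer $1$ and adds, for each pair
$\iota$ of a nonhalting state $\mathsf s$ and a scanned digit, the indicator
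$\chi_\iota$ that this pair occurs. It equals
$(\theta_{\mathsf s}+\beta(r)-o)_+$ for the digit $1$, and
$(\theta_{\mathsf s}-\beta(r))_+$ for the digit $0$.

The half tapes $l_\iota,r_\iota\in[0,1]$ that result from executing the
instruction for $\iota$ are linear functions of layer $2$. Layer $3$ consists of
\[
\chi_\iota,\qquad(l_\iota+\chi_\iota-o)_+=\chi_\iota l_\iota,\qquad
(r_\iota+\chi_\iota-o)_+=\chi_\iota r_\iota.
\]
The next $(\theta,l,r)$ is obtained by summing these over the instructions that
lead to nonhalting states. The acceptance coordinate is the sum of the
$\chi_\iota$ that lead to acceptance. Let $F$ be the resulting block cyclic
matrix, with the acceptance coordinate listed first. Let $v_0$ carry the
initial configuration in layer $0$ and vanish elsewhere.
\end{proof}

\section{Cube and affine subspace: main results}\label{s:main}

Recall that \EXP\ is the class of problems decidable in time
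$2^{\operatorname{poly}(L)}$ on inputs of length $L$. By the time hierarchy
theorem (see \cite{Pap}), an \EXP-hard problem has no polynomial-time
algorithm. The limit $P_Cz$ of Dykstra's algorithm solves a convex quadratic
program and is thus computable in polynomial time \cite{KTK}. The next result
shows that the limit of MAP is not.

\begin{theorem}{\rm\bf(no efficient criterion)}\label{t:hard}
In the setting \eqref{e:cube}, it is \EXP-hard to decide whether
$c_\infty=P_Cz$. This remains true when $z\in A$ and $C$ is a line segment.
\end{theorem}
\begin{proof}
Fix a language in \EXP. It is decided by a machine as in Lemma~\ref{l:TM},
started on a binary encoding of the input. Given an input, take $F$, $v_0$ and
$J$ from that lemma, and let $h$ be the order of $F$. The time bound of the
machine provides $m$, polynomial in the input length, with $2^m\geq4J$.

On pairs $(v,v')\in\RR^h\times\RR^h$, consider the positive semidefinite
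matrices
\[
E_0=\begin{pmatrix}I&F^\top\\F&FF^\top\end{pmatrix},\quad E_1=0,\quad
E_2=\begin{pmatrix}16I&4I\\4I&I\end{pmatrix},\quad
E_3=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}
\]
and the maps $S_i(v,v'):=E_i(v,v')+(0,v'_+)$. With $f:=(Fv)_+$,
\begin{equation}\label{e:cycle}
(v,0)\overset{S_0}\longmapsto(v,Fv)\overset{S_1}\longmapsto(0,f)
\overset{S_2}\longmapsto(4f,2f)\overset{S_3}\longmapsto(2f,0).
\end{equation}

Let $Y$ consist of the triples $(v,v',w)$ with $w\in\RR$, and denote its unit
vectors by $e_j,e'_j,e_w$. For rational $\eta>0$, let $\mathcal G_0$ consist of
$-\eta e'_1,\dots,-\eta e'_h$ and $g_\pm:=\eta(\pm e_1-e_w)$. On $(v,v')$,
define
\[
H_i:=\eta^2E_i\quad(0\leq i\leq3),\qquad
H_4:=I-\eta^2\Big(\sum_{i=0}^3E_i+\sum_{j=1}^he'_je_j'^\top+2e_1e_1^\top\Big),
\]
and extend these matrices by zero in the coordinate $w$. Fix $\eta\leq1/2$ so
small that $H_4$ is positive definite on $(v,v')$. Then
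$\sum_iH_i+\sum_{g\in\mathcal G_0}gg^\top$ is block diagonal, with blocks $I$
and $2\eta^2$. So Lemma~\ref{l:clock} provides $T$ and $y_0$, and part (iii) of
that lemma gives $K_T=\RR_+e_w$. In particular, every row of $T$ has a
nonpositive $w$-entry. Hence $w$ never decreases along an orbit.

Let $x_0$ be a positive rational multiple of $(v_0,0,0)$ of norm at most $1$.
Whenever $v^{(1)}=w=0$, the rows $g_\pm$ contribute nothing. Since
$v'+(-v')_+=v'_+$, the step \eqref{e:sched} then reads
\[
(v,v',0)\mapsto\big(\eta^2S_{n\bmod4}(v,v'),0\big).
\]
By \eqref{e:cycle} and Lemma~\ref{l:TM}, we have $v^{(1)}=w=0$ at all times
$n\leq4J-2$. Hence $x_{4J-1}$ is a positive multiple of $(4v_J,2v_J,0)$.

If the machine rejects, then $x_{4J-1}=0$. By Lemma~\ref{l:clock}(ii),
$v^{(1)}=w=0$ at all times. If the machine accepts, then
$\scal{g_+}{x_{4J-1}}>0$. So $w$ is positive at time $4J$ and does not decrease
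afterwards.

Finally, apply Lemma~\ref{l:real} to a positive rational multiple $\xi$ of
$(x_0,y_0)$ with $\|\xi\|\leq1$. The instance is built in polynomial time. The
set $C$ is a segment in $e+\RR_+We_w$, and $P_Cz=e$ because $\xi\perp e_w$. By
Fact~\ref{f:Breg}, $c_\infty=e+\bar w\,We_w$, where $\bar w$ is the limit of
the $w$-coordinate of $T^n\xi$. Thus $c_\infty=P_Cz$ if and only if the machine
rejects. Since \EXP\ is closed under complements, the proof is complete.
\end{proof}

Vestini and Kempf \cite{VK} showed how to skip a period in which Dykstra's
algorithm for halfspaces stalls completely. For a cube and an affine subspace,
the stalling of a single coordinate cannot be predicted efficiently. Here we
project onto the cube first, as in \cite{BBK}.

\begin{corollary}{\rm\bf(stalling of one coordinate)}
Let $A=[-1,1]^d$, let $B$ be a rational affine subspace meeting $A$, and let
$z$ be rational. It is \EXP-hard to decide whether $a_n^{(1)}=-1$ for all
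$n\geq1$. Deciding this for $1\leq n\leq N$, with $N$ given in binary, is
\EXP-complete.
\end{corollary}
\begin{proof}
Take $T$, $W$ and $\xi$ from the preceding proof, with $g_+$ as the first row.
Let $B:=-\mathbf1+\ker W^\top$ and $z:=-\mathbf1-(0,\mathbf1)+W\xi$. The points
$L_n:=b_{n-1}+p_{n-1}$ satisfy $L_1=z$, $a_n=P_AL_n$ and
$L_{n+1}=L_n-WW^\top(a_n+\mathbf1)$. By induction,
\[
L_{n+1}=-\mathbf1-(0,\mathbf1)+WT^n\xi,\qquad
a_{n+1}=-\mathbf1+\big((GT^n\xi)_+,0\big).
\]
So $a_n^{(1)}=-1$ for all $n$ if the machine rejects, while
$a_{4J}^{(1)}>-1$ if it accepts. This proves both hardness claims, with
$N=2^m$. For any instance, each iteration multiplies a common denominator of
the iterates by a fixed integer of polynomial length. Hence $N$ iterations can
be performed exactly in exponential time.
\end{proof}

\section{Conclusion}\label{s:conc}

Two limitations should be kept in mind. The results of Section~\ref{s:speed}
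compare worst cases over starting points and make no claim about an individual
starting point. Theorem~\ref{t:hard} concerns exact equality of the limits; in
its instances, their distance may be doubly exponentially small.

We close with some problems that our methods do not settle.
\begin{itemize}
\item Can the mean in Theorem~\ref{t:transfer} be replaced by
$\sup_{k\geq n}\|a_k-P_Cz\|$, with MAP then reaching accuracy $O(\varepsilon)$
in $O(n)$ cycles and the implied constants being absolute?
\item Does the comparison in Theorem~\ref{t:exact} hold for the cyclic versions
of the two methods with three or more sets?
\item For which other linear control systems does MAP compute the
minimum-energy control?
\item Does the problem in Theorem~\ref{t:hard} belong to \EXP?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BB93} H.H. Bauschke and J.M. Borwein, On the convergence of von
Neumann's alternating projection algorithm for two sets, \emph{Set-Valued
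Anal.} 1 (1993), 185--212.
\bibitem{BBHK} H.H. Bauschke, R.S. Burachik, D.B. Herman and C.Y. Kaya, On
Dykstra's algorithm: finite convergence, stalling, and the method of
alternating projections, \emph{Optim. Lett.} 14 (2020), 1975--1987.
\bibitem{BBK} H.H. Bauschke, R.S. Burachik and C.Y. Kaya, Constraint splitting
and projection methods for optimal control of double integrator, in
\emph{Splitting Algorithms, Modern Operator Theory, and Applications},
Springer, 2019; arXiv:1804.03767.
\bibitem{BLY} J.M. Borwein, G. Li and L. Yao, Analysis of the convergence rate
for the cyclic projection algorithm applied to basic semialgebraic convex sets,
\emph{SIAM J. Optim.} 24 (2014), 498--527.
\bibitem{BD} J.P. Boyle and R.L. Dykstra, A method for finding projections onto
the intersection of convex sets in Hilbert spaces, in \emph{Advances in Order
Restricted Statistical Inference}, Springer, 1986, 28--47.
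\bibitem{Breg} L.M. Bregman, The method of successive projection for finding a
common point of convex sets, \emph{Soviet Math. Dokl.} 6 (1965), 688--692.
\bibitem{CP} A. Chambolle and T. Pock, A remark on accelerated block coordinate
descent for computing the proximity operators of a sum of convex functions,
\emph{SMAI J. Comput. Math.} 1 (2015), 29--54.
\bibitem{CRW} V. Chatziafratis, T. Roughgarden and J.R. Wang, On the
computational power of online gradient descent, \emph{COLT} 2019;
arXiv:1807.01280.
\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence of Dykstra's
cyclic projections algorithm: the polyhedral case, \emph{Numer. Funct. Anal.
Optim.} 15 (1994), 537--565.
\bibitem{FS} J. Fearnley and R. Savani, The complexity of the simplex method,
\emph{STOC} 2015.
\bibitem{GM} N. Gaffke and R. Mathar, A cyclic projection algorithm via
duality, \emph{Metrika} 36 (1989), 29--54.
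\bibitem{KW} S. Kayalar and H.L. Weinert, Error bounds for the method of
alternating projections, \emph{Math. Control Signals Systems} 1 (1988), 43--59.
\bibitem{KTK} M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, The polynomial
solvability of convex quadratic programming, \emph{USSR Comput. Math. Math.
Phys.} 20 (1980), 223--228.
\bibitem{LTT} D.R. Luke, M. Teboulle and N.H. Thao, Necessary conditions for
linear convergence of iterated expansive, set-valued mappings, \emph{Math.
Program.} 180 (2020), 1--31.
\bibitem{Pap} C.H. Papadimitriou, \emph{Computational Complexity},
Addison-Wesley, 1994.
\bibitem{Pinto} P. Pinto, On the finitary content of Dykstra's cyclic
projections algorithm, \emph{Z. Anal. Anwend.}, doi:10.4171/ZAA/1768;
arXiv:2306.09791.
\bibitem{SS} H.T. Siegelmann and E.D. Sontag, On the computational power of
neural nets, \emph{J. Comput. System Sci.} 50 (1995), 132--150.
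\bibitem{SO} J. \v{S}\'{\i}ma and P. Orponen, Continuous-time symmetric
Hopfield nets are computationally universal, \emph{Neural Comput.} 15 (2003),
693--733.
\bibitem{SOA} J. \v{S}\'{\i}ma, P. Orponen and T. Antti-Poika, On the
computational complexity of binary and analog symmetric Hopfield nets,
\emph{Neural Comput.} 12 (2000), 2965--2989.
\bibitem{THG} A.B. Taylor, J.M. Hendrickx and F. Glineur, Exact worst-case
performance of first-order methods for composite convex optimization,
\emph{SIAM J. Optim.} 27 (2017), 1283--1313.
\bibitem{VK} C. Vestini and I. Kempf, Fast-forwarding stalling in Dykstra's
algorithm, arXiv:2511.18132.
\bibitem{WP} X. Wang and T.K. Pong, Convergence rate analysis of a Dykstra-type
projection algorithm, \emph{SIAM J. Optim.} 34 (2024); arXiv:2301.03026.
\end{thebibliography}

\end{document}
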